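\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calF}{\mathcal F}
\newcommand{\calI}{\mathcal I}
\newcommand{\calR}{\mathcal R}

\title{Finite-time Consensus of Multi-dimensional Agents on Switching Digraphs:\\
Root Conditions and the Worst-case Error Margin of the Signum Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
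\maketitle

\begin{abstract}
Finite-time consensus is studied for $n$ single integrators in $\R^k$ whose network switches arbitrarily within a family of weighted digraphs. Each agent applies to the weighted sum of its relative states either a locally Lipschitz direction-preserving map, or a direction-preserving signum with an error of at most $\delta$ times the least nominal speed. For $\delta<\sin\frac{\pi}{2n-2}$, we characterize the families for which every Filippov solution, under every switching signal and every such error, reaches static consensus in finite time. The settling time is bounded independently of the graphs and their weights. For $k\ge2$, $n\ge3$ and the Euclidean signum, the range of $\delta$ cannot be enlarged: at its endpoint, switching between two directed paths can prevent even asymptotic consensus. The proof rests on a sharp inequality for the Gaussian first moment of a convex cone.
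\end{abstract}

\section{Introduction}

A group of agents can agree on a common state in finite time by a very simple rule: each agent moves at constant speed towards the weighted average of its neighbors. In practice the neighbors change, links may work in one direction only, and the direction of motion is realized with some error. This paper determines when the rule survives these three effects together.

For scalar agents much is known. Continuous protocols with fractional powers are treated in \cite{WX}, and the signum of the summed relative states is studied in \cite{Cortes}. Protocols of this form are analyzed under switching with a dwell time in \cite{GG}, using the difference between the largest and the smallest state. Wei, Everts, Camlibel and van der Schaft \cite{WECS} showed that signum agents may keep drifting after they have met. For fixed digraphs they gave three conditions on the roots, each sufficient for asymptotic convergence to a constant state.

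For vector states, the closest result is due to Wei, Besselink, Wu, Sandberg and Johansson \cite[Theorem~10]{WBWSJ}. They consider a fixed connected undirected graph on which each agent uses either the exact signum $y/\|y\|_p$, with a common $p$, or a locally Lipschitz direction-preserving map. Static consensus is reached in finite time if and only if exactly one agent is of the second kind, or at most one when $n=2$. Their Lyapunov function is built from the Laplacian, so it needs symmetry and changes when the graph does.

Lyapunov functions that do not involve the graph are used in robot gathering. For robots that always move into their convex hull at unit speed, Li et al.\ \cite{LMMP} use the perimeter of the hull in the plane. Braun, Castenow and Meyer auf der Heide \cite{BCM} average the perimeter over planar projections in $\R^3$, which gives the mean width, and lose a factor $\sqrt n$ against the planar estimate. We adopt the mean width as well. In the presence of errors, however, agents can leave the hull. The outward and inward motions must then be compared without any loss in the constants.

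Our contributions are the following. First, we extend the theorem of \cite{WBWSJ} to digraphs, arbitrary switching, agent-dependent norms, and errors of relative size $\delta<\sin\frac{\pi}{2n-2}$ in the signum (Theorem~\ref{th:main}). The condition remains necessary and sufficient, when convergence is required for all switching signals and all errors, and it comes with a settling-time bound. No dwell time and no lower bound on the weights are assumed. Second, we show that this margin is exact in the worst case over networks, for the Euclidean signum, $n\ge3$ and every $k\ge2$ (Theorem~\ref{th:sharp}). Third, if $n\ge8$, $k\ge2$, all agents use the Euclidean signum and all graphs are strongly connected, we find the exact margin for reaching a possibly drifting agreement, and the exact worst-case time for a given initial mean width (Proposition~\ref{pr:strong}). Finally, the scalar case shows that the component-wise signum has a margin independent of $n$.

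Section~\ref{s:pre} collects the tools, and Section~\ref{s:problem} states the problem. The results are proved in Section~\ref{s:main}, and Section~\ref{s:con} concludes.

\medskip\noindent\textbf{Notation.}
The Euclidean norm is $\|\cdot\|$, and $\one$ is a vector of ones. The standard Gaussian measure, in whatever dimension is under discussion, is $\gamma$. Its one-dimensional density and distribution function are $\varphi$ and $\Phi$. In examples, a fixed plane in $\R^k$ is identified with $\mathbb C$, with imaginary unit $\ii$.

\section{Preliminaries}\label{s:pre}

A weighted digraph on $\calI=\{1,\dots,n\}$ is identified with a nonnegative matrix $A=[a_{ij}]$ with zero diagonal. Its Laplacian is $L=\diag(A\one)-A$. Agent $j$ is a \emph{neighbor} of $i$ if $a_{ij}>0$. A \emph{path} is a sequence of agents, each a neighbor of the next. A \emph{root} is an agent with a path to every agent, and $\calR(A)$ is the set of roots. Every neighbor of a root is a root. The graph is \emph{strongly connected} if $\calR(A)=\calI$. The following facts are standard; see, e.g., \cite{Bullo}.

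\begin{lem}\label{lm:graph}
\begin{enumerate}
\item[(i)] If $\calR(A)=\emptyset$, then $\dim\ker L\ge2$. Otherwise the left kernel of $L$ is spanned by a vector $\omega$ that is positive on $\calR(A)$ and zero elsewhere.
\item[(ii)] If $B\subsetneq\calI$ contains a root and $D=\calI\setminus B$, then $L_{DD}$ is invertible and $-L_{DD}^{-1}L_{DB}$ is row stochastic.
\end{enumerate}
\end{lem}

For a measurable, locally bounded map $h$, the \emph{Filippov set} is
\[
\calF[h](x)=\bigcap_{\varepsilon>0}\ \bigcap_{S\text{ null}}
\overline{\mathrm{co}}\,\{h(x'):\|x'-x\|<\varepsilon,\ x'\notin S\}.
\]
A \emph{Filippov solution} of $\dot x=h(t,x)$ is a locally absolutely continuous function with $\dot x(t)\in\calF[h(t,\cdot)](x(t))$ for almost all $t$. If $h$ is jointly measurable and locally bounded, solutions exist from every initial state and can be continued as long as they stay bounded \cite{Filippov}. All solutions below are maximal. Two properties follow directly from the definition.
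\begin{enumerate}
\item[(F1)] If $h$ maps a neighborhood of $x$ into a closed convex set, then $\calF[h](x)$ lies in that set.
\item[(F2)] If $x^\ell\to x$ are continuity points of $h$ and $h(x^\ell)\to\nu$, then $\nu\in\calF[h](x)$.
\end{enumerate}

We also need two classical Gaussian inequalities.

\begin{thm}[\cite{Borell,ST,Ehrhard}]\label{th:gauss}
Let $K,K'$ be closed convex sets with Gaussian measures in $(0,1)$, and let $U$ be the closed Euclidean unit ball. For $r\ge0$ and $\tau\in[0,1]$,
\begin{align}
\Phi^{-1}(\gamma(K+rU))&\ge\Phi^{-1}(\gamma(K))+r,\label{e:iso}\\
\Phi^{-1}(\gamma(\tau K+(1-\tau)K'))&\ge\tau\Phi^{-1}(\gamma(K))+(1-\tau)\Phi^{-1}(\gamma(K')).\label{e:ehr}
\end{align}
\end{thm}

The next lemma is a dilation inequality that goes back to Landau and Shepp \cite{LS}; see also \cite{ST}. We claim no novelty for it, and include a proof because both signs of $a$ are needed.

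\begin{lem}\label{lm:dil}
If $K$ is closed and convex, $\gamma(K)=\Phi(a)$ with $a\in\R$, and $\lambda\ge1$, then $\gamma(\lambda K)\ge\Phi(\lambda a)$.
\end{lem}

\begin{proof}
Write $\gamma(\lambda K)=\Phi(a')$. Suppose first that $a\ge0$. Every closed half-space containing $K$ has measure at least $\Phi(a)$, and so contains $aU$. Hence $aU\subset K$ and $\lambda K=K+(\lambda-1)K\supset K+(\lambda-1)aU$. Now \eqref{e:iso} gives $a'\ge\lambda a$.

Suppose next that $a<0$. We may assume $a'<0$. The smooth function $H(w)=\Phi^{-1}(\gamma(\lambda K-w))$ is concave by \eqref{e:ehr}. Thus $H(w)\le a'+\beta^\top w$, where
\[
\beta=\nabla H(0)=\frac1{\varphi(a')}\int_{\lambda K}g\,d\gamma(g).
\]
For a unit vector $e$, the integral of $e^\top g$ over a set of measure $\Phi(a')$ is largest for the half-space $\{e^\top g\ge-a'\}$, where it equals $\varphi(a')$. So $\|\beta\|\le1$. Let $g,g'$ be independent standard Gaussian vectors and $\tau=\sqrt{\lambda^2-1}$. As $g+\tau g'$ has the law of $\lambda g$,
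\[
\Phi(a)=\E\,\Phi(H(\tau g'))\le\E\,\Phi(a'+\tau\beta^\top g')
=\Phi\Big(\frac{a'}{\sqrt{1+\tau^2\|\beta\|^2}}\Big)\le\Phi\Big(\frac{a'}{\lambda}\Big).
\]
The last step uses $a'<0$.
\end{proof}

\section{Problem formulation}\label{s:problem}

There are $n\ge2$ agents, with dynamics
\[
\dot x_i=u_i,\qquad x_i,u_i\in\R^k,\quad i\in\calI.
\]
Let $\calA$ be a nonempty, possibly infinite, family of weighted digraphs on $\calI$. A \emph{switching signal} is a locally bounded Borel map $t\mapsto A(t)\in\calA$. A fixed network is the case $|\calA|=1$.

Let $\calC=\{\one\otimes\bar x:\bar x\in\R^k\}$. A solution \emph{reaches static consensus in finite time} if it is defined for all $t\ge0$ and there are $T$ and $\bar x$ with $x(t)=\one\otimes\bar x$ for all $t\ge T$. The least such $T$ is its \emph{settling time}. This is the notion of \cite{WBWSJ}, and it excludes drift inside $\calC$.

\medskip\noindent\textbf{Aim.}
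Find the families $\calA$, and the size of the errors, for which a signum protocol brings all Filippov solutions to static consensus in finite time under all switching signals.

\section{Main results}\label{s:main}

The protocols have the form
\begin{equation}\label{e:sys}
\dot x_i=h_i(t,x):=f_i(t,y_i),\qquad y_i=\sum_{j=1}^na_{ij}(t)(x_j-x_i),\qquad i\in\calI.
\end{equation}
For a norm $\|\cdot\|_{(i)}$ on $\R^k$, the \emph{direction-preserving signum} is $\sign_i(y)=y/\|y\|_{(i)}$, with $\sign_i(0)=0$. A positive gain can be absorbed in the norm. For the Euclidean norm we write $\sign$. The \emph{component-wise signum} applies the scalar $\sign$ to each coordinate. We treat the two in turn.

\subsection{Direction-preserving signum}

One might expect any error smaller than the speed of the agents to be harmless. Cyclic pursuit shows that this is false on digraphs. The example is classical; see \cite{Richardson} for pursuit at unit speed and \cite{PF} for the critical offset angle $\pi/n$ in linear cyclic pursuit.

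\begin{exmp}\label{ex:cycle}
Let $k\ge2$, $n\ge3$, and let $j+1$ (modulo $n$) be the only neighbor of $j$. Put $x_j=\rho e^{\ii(2\pi j/n+\chi)}$. If $\dot x_j=\sign(y_j)+\delta x_j/\rho$, the agents remain a regular polygon, with
\[
\dot\rho=\delta-\sin\tfrac\pi n,\qquad \rho\dot\chi=\cos\tfrac\pi n.
\]
For $\delta<\sin\frac\pi n$ they meet at time $\rho(0)/(\sin\frac\pi n-\delta)$. For $\delta\ge\sin\frac\pi n$ they never meet.
\end{exmp}

We shall see that the worst rooted networks tolerate about half as much. The class of protocols is as follows.

\begin{assum}\label{as:dir}
A set $\calI_c\subset\calI$ and numbers $v>0$, $\delta\ge0$ are given.
\begin{enumerate}
\item[(i)] For $i\in\calI_c$, the map $f_i$ is independent of $t$ and locally Lipschitz, $f_i(0)=0$, and $f_i(y)$ is a positive multiple of $y$ for $y\ne0$.
\item[(ii)] For $i\notin\calI_c$, we have $f_i(t,y)=\sign_i(y)+d_i(t,y)$, where $\|\sign_i(y)\|\ge v$ for $y\neq0$. The errors $d_i$ are \emph{admissible}, meaning that they are Borel, $d_i(t,0)=0$ and $\|d_i(t,y)\|\le\delta v$.
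\end{enumerate}
\end{assum}

\begin{rem}
With $\delta=0$ and a common $\ell_p$ norm, this is the assumption of \cite{WBWSJ}. For an agent that has a neighbor, $\{x:y_i=0\}$ is a null set, so the value $d_i(t,0)$ has no effect on Filippov solutions. External disturbances $d_i(t)$ acting on such signum agents are therefore included.
\end{rem}

Our Lyapunov function is the mean width of the convex hull of the agents, normalized as
\begin{equation}\label{e:W}
W(x)=\sqrt{2\pi}\int\max_{i}g^\top x_i\,d\gamma(g)=-\sqrt{2\pi}\int\min_{i}g^\top x_i\,d\gamma(g).
\end{equation}
It is Lipschitz and vanishes on $\calC$. Keeping only two agents in the maximum gives $W(x)\ge\|x_i-x_j\|$ for all $i,j$. If the agents lie in a ball of radius $R$, then $W(x)\le R\sqrt{2\pi k}$. If they are collinear, $W$ is the length of their hull, and if they are coplanar it is half the perimeter, by Cauchy's formula.

For a vertex $z$ of the hull and a Borel set $N\subset\R^k$, define
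\[
N_z=\{g:\ g^\top(x_j-z)\ge0\text{ for all }j\},\qquad b(N)=\sqrt{2\pi}\int_Ng\,d\gamma(g).
\]
The sets $N_z$ are closed convex cones with nonempty, disjoint interiors, and they cover $\R^k$. Thus $\sum_z\gamma(N_z)=1$. If $x\notin\calC$, each lies in a half-space, so $\gamma(N_z)\le\frac12$.

\begin{lem}\label{lm:der}
Let $x(\cdot)$ be locally absolutely continuous. For almost every $t$, all agents at the same point $z$ have the same velocity $\dot z$, and
\[
\frac{d}{dt}W(x(t))=-\sum_{z\text{ vertex}}b(N_z)^\top\dot z.
\]
\end{lem}

\begin{proof}
A zero of $x_i-x_j$ at which the derivative exists and is nonzero is isolated, so there are countably many such zeros. Take any other time $t$ at which $x$ is differentiable. The first claim holds there.

If $g$ is interior to $N_z$, then at times near $t$ the minimum in \eqref{e:W} is attained among the agents located at $z$ at time $t$. Hence its derivative at $t$ is $g^\top\dot z$. The difference quotients are bounded by a constant times $\|g\|$, so dominated convergence applies.
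\end{proof}

The next lemma is the key estimate. Its first inequality limits the damage that an error can do at a vertex. Its second bounds the progress made there from below. Both are equalities when $N$ is a wedge bounded by $u^\perp$ and one other hyperplane. This is why the planar constants persist in every dimension.

\begin{lem}\label{lm:cone}
Let $N\subset\R^k$ be a closed convex cone with nonempty interior, and let $u$ be a unit vector with $u^\top g\ge0$ for all $g\in N$. Then $q=u^\top b(N)$ satisfies
\[
q\ge\|b(N)\|^2\qquad\text{and}\qquad q\ge\sin^2\big(\pi\gamma(N)\big).
\]
\end{lem}

\begin{proof}
\textit{(1).} Let $e$ be a unit vector. By the symmetry $g\mapsto-g$, the integral of $|e^\top g|$ over the half-space $\{u^\top g\ge0\}$ is $1/\sqrt{2\pi}$. The integral of $g$ over it is $u/\sqrt{2\pi}$. Therefore
\[
e^\top b(N)\le\sqrt{2\pi}\int_{u^\top g\ge0}\frac{|e^\top g|+e^\top g}{2}\,d\gamma(g)=\frac{1+e^\top u}{2}.
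\]
As $e$ is arbitrary, $\|b(N)-u/2\|\le\frac12$. Squaring gives the first inequality.

\textit{(2).} If $N$ is the whole half-space, then $q=1$ and $\gamma(N)=\frac12$, and we are done. Otherwise $k\ge2$. Use orthonormal coordinates $g=(s,w)$ with $s=u^\top g$, and put $K=\{w:(1,w)\in N\}$. This is a closed convex proper subset of $\R^{k-1}$ with nonempty interior. The section of $N$ at height $s>0$ is $sK$. Write $\gamma(sK)=\Phi(\psi(s))$. By Lemma~\ref{lm:dil}, $\psi(s)/s$ is nondecreasing.

Let $\theta=2\pi\gamma(N)\in(0,\pi)$, and compare $N$ with the planar wedge
\[
N'=\{(r\sin\alpha,-r\cos\alpha):r\ge0,\ 0\le\alpha\le\theta\}.
\]
It has the same Gaussian measure as $N$, and its section at height $s>0$ is $(-\infty,-s\cot\theta]$. Hence $\Delta(s)=\Phi(\psi(s))-\Phi(-s\cot\theta)$ satisfies $\int_0^\infty\Delta\varphi\,ds=0$. The sign of $\Delta(s)$ is that of the nondecreasing function $\psi(s)/s+\cot\theta$. So there is $s_0>0$ with $(s-s_0)\Delta(s)\ge0$ almost everywhere, and
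\[
\int_0^\infty s\,\Delta(s)\varphi(s)\,ds=\int_0^\infty(s-s_0)\Delta(s)\varphi(s)\,ds\ge0.
\]
It follows that
\[
q\ge\sqrt{2\pi}\int_{N'}s\,d\gamma
=\frac1{\sqrt{2\pi}}\int_0^\theta\sin\alpha\,d\alpha\int_0^\infty r^2e^{-r^2/2}dr
=\frac{1-\cos\theta}{2}=\sin^2\big(\pi\gamma(N)\big).\qedhere
\]
\end{proof}

The contributions of the vertices are summed with an elementary inequality.

\begin{lem}\label{lm:trig}
Let $\alpha_1,\dots,\alpha_m\in[0,\frac\pi2]$ have sum at least $S$, where either $S=\frac\pi2$, or $S=\pi$ and $m\ge8$. Put $\kappa=\sin(S/m)$. If $q_j\ge\sin^2\alpha_j$ for all $j$ and $0\le\delta\le\kappa$, then
\[
\sum_{j=1}^m\big(q_j-\delta\sqrt{q_j}\big)\ge m\kappa(\kappa-\delta).
\]
\end{lem}

\begin{proof}
We first show $\sum_j\sin^2\alpha_j\ge m\kappa^2$. By monotonicity we may assume $\sum_j\alpha_j=S$.

Let $S=\frac\pi2$. The identity $\sin^2\alpha+\sin^2\beta=1-\cos(\alpha+\beta)\cos(\alpha-\beta)$ shows that replacing two angles by their mean does not increase the sum. Hence a minimizer with least $\sum_j\alpha_j^2$ has all angles equal.

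Let $S=\pi$ and $a=\pi/m\le\pi/8$. Put $G(\alpha)=\sin^2\alpha-\sin^2a-(\alpha-a)\sin2a$. On $[0,\frac\pi4]$ this function is convex with $G(a)=G'(a)=0$, hence nonnegative. On $[\frac\pi4,\frac\pi2]$ it is concave, and
\[
G(\tfrac\pi2)=\sin a\cos a\,(\cot a+2a-\pi)>0.
\]
Indeed, $\cot a+2a$ decreases on $(0,\frac\pi8]$ and equals $1+\sqrt2+\frac\pi4>\pi$ at $\frac\pi8$. So $G\ge0$ on $[0,\frac\pi2]$, and summing $G(\alpha_j)$ proves the claim.

Thus $Q=\sum_jq_j\ge m\kappa^2$. By the Cauchy--Schwarz inequality, $\sum_j\sqrt{q_j}\le\sqrt{mQ}\le Q/\kappa$. The sum in the lemma is therefore at least $Q(1-\delta/\kappa)\ge m\kappa(\kappa-\delta)$.
\end{proof}

For necessity we have to exhibit solutions. This needs some care, because $L$ is singular and $\calF[h]$ can be smaller than the product of the Filippov sets of the agents.

\begin{lem}\label{lm:slide}
Let Assumption~\ref{as:dir} hold with zero errors and a constant graph. Partition $\calI\setminus\calI_c=D\cup E$ so that $L_{DD}$ is invertible (or $D=\emptyset$) and no agent of $E$ has a neighbor in $D$. Let $y_i(x)=0$ for all $i\notin\calI_c$. Then $\calF[h](x)$ contains every $\nu$ with
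\[
\nu_i=f_i(y_i(x))\ \ (i\in\calI_c),\qquad \|\nu_i\|_{(i)}\le1\ \ (i\in D),\qquad \nu_i=0\ \ (i\in E).
\]
\end{lem}

\begin{proof}
By convexity we may assume $\|\nu_i\|_{(i)}=1$ for $i\in D$. Choose $\xi=(\xi_j)_{j\notin D}$ such that $y_i(\xi)\ne0$ for each $i\in E$ that has a neighbor. This excludes only finitely many proper subspaces. Since $L_{DD}$ is invertible, $\xi$ and $-\xi$ extend to vectors $\xi^+,\xi^-\in\R^{kn}$ with $y_i(\xi^\pm)=\nu_i$ for $i\in D$.

For $\varepsilon>0$, the map $h$ is continuous at $x+\varepsilon\xi^\pm$. By (F2), both limits $\nu^\pm=\lim_{\varepsilon\downarrow0}h(x+\varepsilon\xi^\pm)$ belong to $\calF[h](x)$. They agree with $\nu$ on $\calI_c\cup D$ and are opposite on $E$. Their mean is $\nu$.
\end{proof}

We can now state the main theorem. Put
\[
m=\begin{cases}n-1,&k\ge2,\\ 1,&k=1,\end{cases}\qquad\qquad\delta_*=\sin\frac{\pi}{2m}.
\]

\begin{thm}\label{th:main}
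Consider \eqref{e:sys} under Assumption~\ref{as:dir}, with $0\le\delta<\delta_*$. All Filippov solutions reach static consensus in finite time, for all switching signals and all admissible errors, if and only if every $A\in\calA$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $|\calI_c|=1$, and the agent in $\calI_c$ is a root of $A$;
\item[(ii)] $\calI_c=\emptyset$, and $A$ has exactly one root;
\item[(iii)] $\calI_c=\emptyset$, $\delta=0$, and $A$ has exactly two roots, whose norms are proportional.
\end{enumerate}
In that case the settling time satisfies
\begin{equation}\label{e:T}
T\le\frac{W(x(0))}{v\,m\,\delta_*(\delta_*-\delta)}.
\end{equation}
\end{thm}

\begin{proof}
\emph{Sufficiency.} Fix a solution and a time $t$ at which the differential inclusion and Lemma~\ref{lm:der} hold. By (F1),
\begin{equation}\label{e:vel}
\dot x_i=f_i(y_i)\quad(i\in\calI_c),\qquad
\|\dot x_i-\sign_i(y_i)\|\le\delta v\quad(i\notin\calI_c,\ y_i\ne0).
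\end{equation}
Let $r$ be a root of $A(t)$, namely the agent in $\calI_c$ under (i). All other agents are then signum agents.

\textit{(1). The velocity $\dot x_r$ is a nonnegative multiple of $y_r$.}
Under (i), this follows from \eqref{e:vel}. Under (ii), $r$ has no neighbor, so $h_r(t,\cdot)\equiv0$ and $\dot x_r=0$. Under (iii), it follows from \eqref{e:vel} if $y_r\neq0$.

It remains to treat (iii) with $y_r=0$. Let $r'$ be the other root, with $\|\cdot\|_{(r')}=\lambda\|\cdot\|_{(r)}$ and $\lambda>0$. Each root is the only neighbor of the other, so $h_r(t,\cdot)+\lambda h_{r'}(t,\cdot)\equiv0$. By (F1), $\dot x_r+\lambda\dot x_{r'}=0$. Since $y_r=0$ means $x_r=x_{r'}$, the two velocities are equal, and hence zero.

In particular, if $x(t)\in\calC$, then every agent has velocity $\dot x_r=0$. In steps (2) and (3) we assume $x(t)\notin\calC$.

\textit{(2). The contribution of one vertex.}
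If an agent $i$ is located at a vertex $z$, then $g^\top y_i\ge0$ for all $g\in N_z$. So if $x_r$ is a vertex, step (1) gives $b(N_{x_r})^\top\dot x_r\ge0$.

Let $z\ne x_r$ be a vertex. Follow a path from $r$ to an agent at $z$, and let $i$ be the first agent on it located at $z$. Then $i\notin\calI_c$, and $i$ has a neighbor that is not at $z$. Hence $g^\top y_i>0$ in the interior of $N_z$, and so $y_i\ne0$. Put $q_z=b(N_z)^\top y_i/\|y_i\|$. By \eqref{e:vel} and Lemma~\ref{lm:cone},
\begin{equation}\label{e:vertex}
b(N_z)^\top\dot z\ge vq_z-\delta v\|b(N_z)\|\ge v\big(q_z-\delta\sqrt{q_z}\big),\qquad q_z\ge\sin^2\big(\pi\gamma(N_z)\big).
\end{equation}

\textit{(3). Summation.}
Let $k\ge2$. There are at most $m=n-1$ vertices $z\neq x_r$. Their angles $\pi\gamma(N_z)$ lie in $[0,\frac\pi2]$ and sum to at least $\frac\pi2$, because at most one cone, of measure at most $\frac12$, is omitted. Pad the list with zeros to length $m$. Lemmas~\ref{lm:der} and~\ref{lm:trig} give
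\begin{equation}\label{e:decay}
\frac{d}{dt}W(x(t))\le-c,\qquad c=v\,m\,\delta_*(\delta_*-\delta)>0.
\end{equation}
If $k=1$, each $N_z$ is a half-line and $q_z=1$. At least one vertex differs from $x_r$, so \eqref{e:decay} holds again, with $c=v(1-\delta)$.

\textit{(4). Conclusion.}
The function $W(x(t))$ is locally absolutely continuous. Almost everywhere, its derivative is at most $-c$ where it is positive, and zero where it vanishes. Thus $W(x(t))\le\max\{0,W(x(0))-ct\}$. The relative states are bounded, so the velocities are bounded on bounded time intervals and the solution exists for all $t\ge0$. From time $W(x(0))/c$ on it lies in $\calC$, where it is constant by step (1).

\medskip
\emph{Necessity.} Suppose that $A\in\calA$ satisfies none of (i)--(iii). Take the constant signal $A$, and write $\calR=\calR(A)$. The errors are zero except in case (3).

\textit{(1). $\calR=\emptyset$.}
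By Lemma~\ref{lm:graph}, some $x\notin\calC$ has $y_i(x)=0$ for all $i$. By Lemma~\ref{lm:slide} with $D=\emptyset$, it is a constant solution.

\textit{(2). $\calR\ne\emptyset$ and $\calI_c\ne\emptyset$.}
We eliminate the signum agents, as is done in \cite{WBWSJ} for undirected graphs. Let $E=\emptyset$ if $\calI_c$ contains a root, and $E=\calR$ otherwise. Put $B=\calI_c\cup E$ and $D=\calI\setminus B$. The set $B$ contains a root, and $|B|\ge2$ because (i) fails. By Lemma~\ref{lm:graph}, the subspace
\[
M=\{x:\ y_i(x)=0\ (i\in D),\ \ x_i=0\ (i\in E)\}
\]
is parametrized linearly by $x^c=(x_i)_{i\in\calI_c}$. On $M$, every $x_j$ is a convex combination of the $x_i$, $i\in B$. Moreover $y_i=0$ for $i\in E$, since neighbors of roots are roots.

The equations $\dot x_i=f_i(y_i)$, $i\in\calI_c$, thus define a locally Lipschitz differential equation on $M$. An agent of largest Euclidean norm in $\calI_c$ has largest norm in $\calI$. It therefore satisfies $x_i^\top y_i\le0$, and hence $x_i^\top\dot x_i\le0$. So $\max_{i\in\calI_c}\|x_i\|$ is nonincreasing. If $x^c(0)$ is small enough, the solution is global and $\|\dot x_i\|_{(i)}\le1$ for all $i\in D$ and all $t$. By Lemma~\ref{lm:slide}, it is a Filippov solution of \eqref{e:sys}.

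Choose $x^c(0)$ with exactly one nonzero block. Then $x(0)\notin\calC$, as $|B|\ge2$. Every point of $M\cap\calC$ is an equilibrium of the locally Lipschitz equation. By backward uniqueness, the solution never reaches $\calC$.

\smallskip
In the remaining cases $\calI_c=\emptyset$ and $|\calR|\ge2$, so every agent has a neighbor. It suffices to find $w\ne0$ with $\one\otimes w\in\calF[h](0)$. Indeed, $h$ is invariant under translations by $\calC$, so $x(t)=t\,\one\otimes w$ is then a solution that never comes to rest.

\textit{(3). $\delta>0$.}
Without errors, $0\in\calF[h](0)$ by Lemma~\ref{lm:slide}. Now take $d_i(t,y)=w$ for all $i$ and all $y\ne0$, with $\|w\|=\delta v$. This adds $\one\otimes w$ to $h$ outside a null set, which gives the claim.

\textit{(4). $\delta=0$.}
Here either $|\calR|\ge3$, or there are two roots whose norms are not proportional. The set $\calF[h](0)$ is convex, and symmetric because $h$ is odd. We show that it spans $\R^{kn}$, so that it is a neighborhood of the origin.

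Let $\zeta=(\zeta_i)_{i\in\calI}$ be orthogonal to it. By Lemma~\ref{lm:graph}, the possible values of $(y_i)_{i\in\calI}$ are exactly those with $\sum_{i\in\calR}\omega_iy_i=0$. Scaling towards the origin and using (F2), we obtain
\begin{equation}\label{e:orth}
\sum_{i}\zeta_i^\top\sign_i(y_i)=0\quad\text{whenever all }y_i\ne0\text{ and }\sum_{i\in\calR}\omega_iy_i=0.
\end{equation}
If $i\notin\calR$, then $y_i$ is unconstrained. Comparing $y_i=e$ and $y_i=-e$ for arbitrary $e\ne0$ gives $\zeta_i=0$.

Let $|\calR|\ge3$, $i\in\calR$ and $e\neq0$, and take all $y_j$ to be nonzero multiples of $e$. Every sign pattern that is nonconstant on $\calR$ meets the constraint for suitable magnitudes. Give opposite signs to two roots other than $i$, and compare the two choices of sign at $i$. This yields $\zeta_i^\top e=0$, so $\zeta_i=0$.

Let $\calR=\{r,r'\}$. Then \eqref{e:orth} reads
\[
\frac{\zeta_r^\top e}{\|e\|_{(r)}}=\frac{\zeta_{r'}^\top e}{\|e\|_{(r')}}\qquad\text{for all }e\neq0.
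\]
If $\zeta\ne0$, the two linear forms are nonzero and have the same sign everywhere, so $\zeta_{r'}=\lambda\zeta_r$ with $\lambda>0$. Then $\|e\|_{(r')}=\lambda\|e\|_{(r)}$ off a hyperplane, and by continuity everywhere. This was excluded, so $\zeta=0$.
\end{proof}

\begin{rem}
In a connected undirected graph every agent is a root. With $\delta=0$ and a common norm, (i) becomes $|\calI_c|=1$, (ii) is impossible, and (iii) becomes $n=2$, $\calI_c=\emptyset$. This recovers \cite[Theorem~10]{WBWSJ}. The division into three cases follows the pattern of the sufficient conditions for scalar asymptotic consensus in \cite[Theorem~7]{WECS}, and step (1) of the sufficiency proof adapts the argument given there.
\end{rem}

If $k=1$ or $n=2$, then $\delta_*=1$. For the Euclidean signum this value cannot be admitted, since an error can then cancel the signum. The next theorem shows that $\delta_*$ is also exact in the other cases.

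\begin{thm}\label{th:sharp}
Let $k\ge2$, $n\ge3$ and $\calI_c=\{n\}$, with any $f_n$ allowed by Assumption~\ref{as:dir}. Let the other agents use the Euclidean signum, with $v=1$.
\begin{enumerate}
\item[(i)] For $\delta=\delta_*$, there are two directed paths with root $n$, a piecewise constant switching signal between them, and time-independent admissible errors, for which a Filippov solution satisfies $\|x_1(t)-x_n(t)\|\ge\frac12$ for all $t\ge0$.
\item[(ii)] For every $\delta>\delta_*$, the same holds with two connected undirected weighted graphs and time-dependent admissible errors.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{(i).} Put $\vartheta=\pi/(2m)\le\pi/4$, where $m=n-1$. For $\sigma=\pm1$, let $A^\sigma$ be the graph in which agent $j\le m$ has the single neighbor $j+\sigma$, with weight one, where the index $0$ stands for $n$. Agent $n$ has no neighbor and stays at $x_n=0$. The others form half of a small regular polygon,
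\[
x_j=1+\rho e^{\ii(\alpha_j+\chi)},\qquad\alpha_j=(2j-1)\vartheta-\tfrac\pi2,\qquad j=1,\dots,m,
\]
which rocks back and forth according to
\[
\dot\rho=-\cos\vartheta\sin3\rho,\qquad\rho\dot\chi=\sigma\cos\vartheta\cos3\rho,\qquad\rho(0)=\vartheta/3,\quad\chi(0)=0.
\]
Start with $\sigma=1$, and reverse $\sigma$ whenever $\sigma\chi$ reaches $\rho$. We have $\rho(0)e^{-3t}\le\rho\le\pi/12$ and $|\dot\chi|>|\dot\rho|$. Hence $|\chi|\le\rho$ at all times, and each bounded time interval contains finitely many switches. Also $\|x_1-x_n\|\ge1-\rho\ge\frac12$.

The velocities are
\begin{equation}\label{e:rock}
\dot x_j=\cos\vartheta\;e^{\ii(\alpha_j+\chi+\sigma(\pi/2+3\rho))}.
\end{equation}
We claim that $y_j\neq0$ and, modulo $2\pi$,
\begin{equation}\label{e:arg}
\arg y_j=\alpha_j+\sigma(\tfrac\pi2+\vartheta)+\beta_j,\qquad|\beta_j|\le2\rho.
\end{equation}
If the neighbor of $j$ is not $n$, then $y_j=\rho e^{\ii(\alpha_j+\chi)}(e^{2\ii\sigma\vartheta}-1)$, and $\beta_j=\chi$. If it is $n$, then $y_j=-x_j$ and $\alpha_j+\sigma(\frac\pi2+\vartheta)=\sigma\pi$. In that case $\beta_j=\arg x_j$, and $|\beta_j|\le\arcsin\rho\le2\rho$.

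By \eqref{e:rock} and \eqref{e:arg}, the angle between $\dot x_j$ and $y_j$ is at most $(\vartheta-3\rho)+|\beta_j|+|\chi|\le\vartheta$. Consequently
\[
\|\dot x_j-\sign(y_j)\|^2\le\cos^2\vartheta+1-2\cos^2\vartheta=\delta_*^2.
\]

It remains to write this difference as a function of $y_j$ alone. The estimate holds on the whole set $\Omega=\{\rho e^{\ii\chi}:0<\rho\le\vartheta/3,\ |\chi|\le\rho\}$. For fixed $\sigma$, $y_j$ is an injective affine function of $\rho e^{\ii\chi}$ that sends $0$ to $0$ or $-1$. The image of $\Omega$ is a relatively closed subset of $\R^k\setminus\{0,-1\}$. The images for $\sigma=\pm1$ are disjoint by \eqref{e:arg}, since $4\rho<\pi-2\vartheta$. On their union, $\dot x_j-\sign(y_j)$ is therefore a continuous function of $y_j$.

Extend this function continuously to $\R^k\setminus\{0,-1\}$ by Tietze's theorem, project its values onto the ball of radius $\delta_*$, and set it to zero at the two remaining points. The result is an admissible error $d_j$. For every $t$, the map $h(t,\cdot)$ is continuous at $x(t)$, so the trajectory is a Filippov solution.

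\textit{(ii).} Let $0<\varepsilon<1$. Make each path undirected, and give weight $\varepsilon^\ell$ to its $\ell$-th edge counted from agent $n$. Along the trajectory above, the new input $\tilde y_j$ of agent $j\le m$ is a positive multiple of $y_j+\varepsilon e_j$. Here $e_j$ is the vector to its other neighbor, or zero if there is none. Since $2\rho\sin\vartheta\le1-\rho$, we have $\|e_j\|\le\|y_j\|$. Thus $\tilde y_j\neq0$ and $\|\sign(\tilde y_j)-\sign(y_j)\|\le2\varepsilon$. Also $\|\tilde y_n\|\le2\varepsilon$.

Add $\int_0^tf_n(\tilde y_n(s))\,ds$ to the position of every agent. The relative states are unchanged, and agent $n$ now obeys its equation. The others obey theirs with time-dependent errors of norm at most
\[
\delta_*+2\varepsilon+\max_{\|y\|\le2\varepsilon}\|f_n(y)\|,
\]
which is below $\delta$ for small $\varepsilon$.
\end{proof}

\begin{rem}
The number $\delta_*$ is a worst case over families, and a particular family may tolerate more. For instance, on one fixed connected undirected graph with $|\calI_c|=1$,
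\[
\frac{d}{dt}\,\tfrac12x^\top(L\otimes I_k)x=-\sum_iy_i^\top\dot x_i\le-(1-\delta)v\sum_{i\notin\calI_c}\|y_i\|,
\]
so the Lyapunov function of \cite{WBWSJ} works for every $\delta<1$. By Theorem~\ref{th:sharp}(ii), switching between two such graphs can bring the margin arbitrarily close to $\delta_*$.
\end{rem}

When all agents use the signum on strongly connected graphs with $n\ge3$, Theorem~\ref{th:main} shows that static consensus cannot be guaranteed. One can still ask when the agents meet. For $n\ge8$, Example~\ref{ex:cycle} turns out to be the worst case.

\begin{prop}\label{pr:strong}
Let Assumption~\ref{as:dir} hold with $\calI_c=\emptyset$, $n\ge8$ and $\delta<\sin\frac\pi n$, and let every graph in $\calA$ be strongly connected. For every switching signal and all admissible errors, every Filippov solution satisfies
\[
x(t)\in\calC\qquad\text{for all }\ t\ge\frac{W(x(0))}{v\,n\sin\frac\pi n\,\big(\sin\frac\pi n-\delta\big)}.
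\]
For $k\ge2$ and the Euclidean signum with $v=1$, neither this time nor the range of $\delta$ can be improved.
\end{prop}

\begin{proof}
The velocities are bounded, so solutions are global. Let $x(t)\notin\calC$. For each vertex $z$, some root is not located at $z$. Hence the argument for \eqref{e:vertex} applies at every vertex. There are at most $n$ vertices, and their angles $\pi\gamma(N_z)$ sum to $\pi$. Lemmas~\ref{lm:der} and~\ref{lm:trig} give $\frac{d}{dt}W\le-vn\sin\frac\pi n(\sin\frac\pi n-\delta)$ at almost all such times, which proves the bound. In Example~\ref{ex:cycle}, $W=n\rho\sin\frac\pi n$. So the bound is attained, and for $\delta=\sin\frac\pi n$ the agents never meet.
\end{proof}

We end the subsection by applying the results to errors in direction alone.

\begin{exmp}
Let $k\ge2$, $n\ge3$, and let one agent as in Assumption~\ref{as:dir}(i) be a root of every graph. For each other agent, let $f_i$ be Borel, with $f_i(t,0)=0$, and let $f_i(t,y)$ be a unit vector at an angle of at most $\vartheta<\pi/2$ from $y\neq0$. This covers misaligned frames and quantized headings. Then
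\[
\Big\|f_i(t,y)-\frac{\sign(y)}{\cos\vartheta}\Big\|^2\le1-2+\frac1{\cos^2\vartheta}=\tan^2\vartheta.
\]
So Assumption~\ref{as:dir} holds with $\|y\|_{(i)}=\|y\|\cos\vartheta$, $v=1/\cos\vartheta$ and $\delta=\sin\vartheta$. Static consensus is thus reached in finite time whenever $\vartheta<\pi/(2n-2)$. In the plane, for example, each signum agent may round its direction to one of $2n-1$ equally spaced headings in its own frame.

The angle $\pi/(2n-2)$ is exact. The trajectory \eqref{e:rock} has constant speed and deviates from $y_j$ by at most this angle. After rescaling time, it is produced by a time-dependent rotation of $\sign(y_j)$.
\end{exmp}

\subsection{Component-wise signum}

The second protocol of \cite{WBWSJ} acts on each coordinate separately, and we let the errors do the same.

\begin{assum}\label{as:comp}
For each $i$, $f_i(t,y)=(f_{i1}(t,y_1),\dots,f_{ik}(t,y_k))$. For each coordinate $\ell$, the scalar maps $f_{1\ell},\dots,f_{n\ell}$ satisfy Assumption~\ref{as:dir} with the ordinary signum and $v=1$. The set $\calI_c$ and the number $\delta$ do not depend on $\ell$.
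\end{assum}

\begin{cor}
Let Assumption~\ref{as:comp} hold with $0\le\delta<1$. All Filippov solutions reach static consensus in finite time, for all switching signals and all errors allowed by this assumption, if and only if every $A\in\calA$ satisfies (i), (ii) or (iii) of Theorem~\ref{th:main}. The condition on the norms in (iii) is automatic here. In that case the settling time is at most $\max_{i,j}\|x_i(0)-x_j(0)\|_\infty/(1-\delta)$.
\end{cor}

\begin{proof}
The system consists of $k$ scalar systems in disjoint sets of variables, so its Filippov set is the product of theirs. Apply Theorem~\ref{th:main} with $k=1$ to each. For necessity, use the solution constructed there in one coordinate. Keep the other coordinates at zero with zero errors, as Lemma~\ref{lm:slide} allows.
\end{proof}

In this case $W$ reduces to the familiar scalar Lyapunov function of \cite{GG,WECS}. The component-wise signum needs common coordinate axes, but its margin does not shrink as the network grows.

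\section{Conclusion}\label{s:con}

For relative errors below $\sin\frac{\pi}{2n-2}$, finite-time static consensus of the direction-preserving signum protocol, under all switching signals and all such errors, is decided by the roots of the individual graphs. For the Euclidean signum in dimension at least two, this margin is exact in the worst case over networks. It is the same in all these dimensions because wedges are extremal in Lemma~\ref{lm:cone}. We have not determined the margin of a prescribed family of graphs, the exact margin for non-Euclidean norms, or the analogue of Proposition~\ref{pr:strong} for $n\le7$.

\begin{thebibliography}{99}

\bibitem{Borell}
C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216, 1975.

\bibitem{BCM}
M.~Braun, J.~Castenow, and F.~Meyer auf der Heide. Local gathering of mobile robots in three dimensions. In \emph{SIROCCO}, 2020. arXiv:2005.07495.

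\bibitem{Bullo}
F.~Bullo. \emph{Lectures on Network Systems}. Kindle Direct Publishing, 2022.

\bibitem{Cortes}
J.~Cort\'es. Finite-time convergent gradient flows with applications to network consensus. \emph{Automatica}, 42:1993--2000, 2006.

\bibitem{Ehrhard}
A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53:281--301, 1983.

\bibitem{Filippov}
A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{GG}
D.~G\'omez-Guti\'errez, C.~R. V\'azquez, S.~\v{C}elikovsk\'y, J.~D. S\'anchez-Torres, and J.~Ruiz-Le\'on. On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs. \emph{Int. J. Control}, doi:10.1080/00207179.2018.1543896. arXiv:1811.00111.

\bibitem{LS}
H.~J. Landau and L.~A. Shepp. On the supremum of a Gaussian process. \emph{Sankhy\=a Ser.~A}, 32:369--378, 1970.

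\bibitem{LMMP}
S.~Li, C.~Markarian, F.~Meyer auf der Heide, and P.~Podlipyan. A continuous strategy for collisionless gathering. In \emph{ALGOSENSORS}, 2017.

\bibitem{PF}
M.~Pavone and E.~Frazzoli. Decentralized policies for geometric pattern formation and path coverage. \emph{J. Dyn. Syst. Meas. Control}, 129:633--643, 2007.

\bibitem{Richardson}
T.~J. Richardson. Non-mutual captures in cyclic pursuit. \emph{Ann. Math. Artif. Intell.}, 31:127--146, 2001.

\bibitem{ST}
V.~N. Sudakov and B.~S. Tsirel'son. Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.}, 9:9--18, 1978.

\bibitem{WX}
L.~Wang and F.~Xiao. Finite-time consensus problems for networks of dynamic agents. \emph{IEEE Trans. Automat. Control}, 55:950--955, 2010.

\bibitem{WBWSJ}
J.~Wei, B.~Besselink, J.~Wu, H.~Sandberg, and K.~H. Johansson. Finite-time consensus protocols for multi-dimensional multi-agent systems. arXiv:1705.02189, 2017.

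\bibitem{WECS}
J.~Wei, A.~R.~F. Everts, M.~K. Camlibel, and A.~J. van der Schaft. Consensus dynamics with arbitrary sign-preserving nonlinearities. \emph{Automatica}, 83, 2017. arXiv:1508.02080.

\end{thebibliography}

\end{document}
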